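# The Cost of Doing No Harm in the Assignment Problem with Couples

Claude

*Autonomous unpublished manuscript*

## Abstract

The Israeli internship lottery was designed under two requirements: no intern should be worse off in expectation than under Random Serial Dictatorship ("Do No Harm"), and couples must stay together. Its designers meet the first with a linear program and the second by rounding. When singles hold at least half of each hospital, rounding costs an intern at most $1/q$, where $q$ is the smallest capacity and their happiness function is scaled to $[0,1]$. We ask whether another mechanism could avoid this harm and keep the gains from trade.

In the worst case it cannot. For every large number $m$ of hospitals and every $m^7\le q\le m^{m/10}$, we construct a market in which the program raises average happiness by a constant, but every lottery that obtains a constant share of this gain harms some intern by $\Omega(1/q)$. If no harm is allowed, one couple can reduce the average gain from a constant to at most $e^{-m}$. The range of $q$ cannot be extended beyond $m^{O(m)}$, since the worst-case total welfare lost by insisting on both requirements is $m^{\Theta(m)}$. Finally, it is NP-hard to distinguish markets in which a constant gain is available with no harm from markets in which it requires harm $\Omega(1/q)$.

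## 1 Introduction

Medical graduates in Israel are sent to their internship hospitals by lottery. Until 2014 the lottery was Random Serial Dictatorship (RSD). Its replacement is described in the thesis of Bronfman [4] and in the paper of Bronfman, Alon, Hassidim and Romm [5]. The students set two conditions for the change: nobody should lose relative to RSD, and a couple should always be placed in one hospital.

The new mechanism handles the conditions in turn. A linear program first chooses assignment probabilities that maximize total happiness, subject to giving each intern at least her RSD happiness. Because of the couples, no lottery need have these probabilities, so an approximation algorithm finds a lottery with nearby ones. When singles hold at least half of every hospital, each intern's probability vector moves by at most $2/q$ in $L_1$. This second step may break the promise made in the first.

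It is shown in [4] that some target matrices force an error of $2/(q+2)$, and that testing whether a target can be implemented is NP-hard. Both results concern a *prescribed* matrix. A designer, however, may choose the matrix. She could optimize directly over lotteries that satisfy both conditions, and this problem is always feasible, since RSD is such a lottery. As a couple occupies only two seats, one might expect her to lose very little when hospitals are large. We show that she may lose essentially everything that the redesign was meant to gain.

### 1.1 Our Results

We use the quadratic happiness function of [4], scaled to $[0,1]$, and take the submitted rankings to be true.

1. It is NP-hard to distinguish markets where a lottery achieves a constant average gain with no harm from markets where a constant gain requires harm $\Omega(1/q)$ (Theorem 2).
2. For large $m$ and $m^7\le q\le m^{m/10}$, there are markets where the program promises a constant average gain, but a lottery with harm $\eta$ gains only $O(q\eta)+e^{-m}$. In this range the mechanism of [4], mixed with RSD, has the optimal worst-case trade-off between harm and gain, up to constants and the term $e^{-m}$. For $\eta=0$, one couple suffices (Theorem 3).
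3. In every market, some lottery does no harm and comes within $m^{O(m)}$ of the program's total welfare. With item 2, this determines the worst-case total loss as $m^{\Theta(m)}$ (Theorem 4).

The first two results come from one construction. A small group of applicants can free a few seats by trading, but only if couples may be placed fractionally or a hard combinatorial problem is solved. A chain of further trades multiplies the number of freed seats by about $m/20$ at each step, while leaving the traders indifferent. At the end of the chain, the freed seats benefit a constant fraction of the market. We arrange that, apart from an exponentially unlikely event, RSD leaves no other room for improvement.

### 1.2 Related Work

The closest results are those of [4, 5] described above. We know of no earlier bound on the welfare cost of meeting their two conditions exactly. Other treatments of complementarities relax the constraints, for example by allowing small capacity violations [1, 6, 13]. Hardness results for efficient lotteries are known under feasibility constraints on each agent's bundle [11] and under ex-post stability [2]. Rosenfeld and Hassidim [16] study a different threat to the gains of the Israeli mechanism, namely strategic reporting.

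Several of our tools are borrowed. The basic trade in our chain is the three-hospital exchange used in [4] to motivate the mechanism. We certify optimality by prices and welfare weights, as in Hylland and Zeckhauser [10]. The hardness proof passes through all-or-nothing flows (see [3]) and uses expanders to enforce consistency, following Papadimitriou and Yannakakis [14]. The upper bound adapts the proximity argument of Cook, Gerards, Schrijver and Tardos [7] and the two-level decomposition used for block-structured integer programs [8].

## 2 Model and Notation

A *market* has $m\ge2$ hospitals with positive integer capacities $q_h$, and $n=\sum_h q_h$ interns. We write $q=\min_h q_h$. An *applicant* is a single intern or a couple, and has a strict ranking of all hospitals. The hospital of rank $j$ gives happiness
$$u(j)=\Big(\frac{m-j+1}{m}\Big)^2 .$$
Let $u_i(h)$ be the happiness of intern $i$ at $h$.

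A *stochastic assignment matrix* $M$ is a nonnegative matrix with a row for each intern and a column for each hospital. Its row sums are $1$, its column sums are $q_h$, and the two members of a couple have equal rows. It is *deterministic* if its entries are in $\{0,1\}$. A *lottery* is a convex combination of deterministic matrices, and we consider only markets in which one exists. Put $u_i(M)=\sum_h M_{i,h}u_i(h)$.

Under RSD the applicants arrive in a uniformly random order, and each takes the best hospital with enough vacant seats. If a couple finds no such hospital, the run may be replaced by any lottery, provided that applicants with the same size and ranking are treated symmetrically. Our results hold for every such convention. Let $R$ be the resulting matrix. (In practice $R$ is estimated by sampling. We use its exact value.)

The *gain* of $M$ is $\frac1n\sum_i\big(u_i(M)-u_i(R)\big)$, and its *harm* is $\max_i\big(u_i(R)-u_i(M)\big)_+$. We compare two quantities:

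- $G_{\rm LP}$, the largest gain of a stochastic assignment matrix with harm $0$. This is the value of the program in [4].
- $G(\eta)$, the largest gain of a lottery with harm at most $\eta$.

If there are at most $q/4$ couples, singles hold at least half of each hospital in every matrix. Theorem 3 of [4] then turns any stochastic assignment matrix into a lottery whose rows are within $2/q$ of it in $L_1$. Each intern's happiness changes by at most $1/q$. Running this lottery with probability $q\eta$, and RSD otherwise, gives
$$G(\eta)\ \ge\ q\eta\,\big(G_{\rm LP}-1/q\big)\qquad(0\le\eta\le1/q).\tag{1}$$

Our markets are built from networks. A *network of depth* $D\ge2$ is a directed multigraph whose vertices lie in layers $0,\dots,D$, with every arc going from one layer to the next. Layer $0$ consists of a source $\sigma$, and layer $D$ of a sink $\tau$. Let $V$ be the set of the other, *inner*, vertices and let $E$ be the set of arcs. Each arc has a size $w_e\in\{1,2\}$. The *value* and *imbalance* of $y\in[0,1]^E$ are
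$$\operatorname{val}(y)=\sum_{e\text{ out of }\sigma}w_ey_e,\qquad 
\operatorname{imb}(y)=\sum_{v\in V}\Big|\sum_{e\text{ into }v}w_ey_e-\sum_{e\text{ out of }v}w_ey_e\Big|.$$
We call $y$ a *flow* if its imbalance is $0$. The network is *$K$-blocked* if $\operatorname{val}(y)\le K\operatorname{imb}(y)$ for every $y\in\{0,1\}^E$.

The following lemma is proved in Section 5.

**Lemma 1.** *There are absolute constants $c,C>0$ with the following property. Take a network of depth $D$ and positive integers $K,\varphi,m,q$ such that*
$$m\ge CKD,\qquad |V|\le m/20,\qquad |E|\le m/2,\qquad \varphi\le m,\qquad m^7\le q\le m^{m/10}.$$
*In time polynomial in $m$ and $q$, one can construct a market with $m$ hospitals, smallest capacity $q$, at most $Cm^2q$ interns, and one couple for each arc of size $2$, such that:*

*(a) If the network has a flow of value $\varphi$, then $G_{\rm LP}\ge c$.*

*(b) If it has a $\{0,1\}$-valued flow of value $\varphi$, then $G(0)\ge c$.*

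*(c) If it is $K$-blocked, then a lottery that has harm $\eta$ and makes $\nu$ interns worse off has gain at most*
$$\frac{CK}{\varphi}\min\{mq\eta,\ \nu\}+e^{-m}.$$

Below, $c$ and $C$ denote positive absolute constants that may differ between statements.

## 3 NP-hardness result

**Theorem 2.** *It is NP-hard to distinguish markets with $G(0)\ge c$ from markets with $G(\eta)\le Cq\eta+e^{-m}$ for all $\eta\ge0$. This holds even when $q=m^7$, $n=O(m^9)$, and there are at most $m$ couples.*

In particular, unless P = NP, no polynomial-time algorithm approximates $G(0)$ within a factor polynomial in $n$.

*Proof.* An instance of 3-dimensional matching consists of disjoint sets $X,Y,Z$ of size $r$ and a set of triples in $X\times Y\times Z$. By Petrank [15], there are constants $B$ and $\varepsilon>0$ for which the following is NP-hard: given an instance with each element in at most $B$ triples, decide whether it has $r$ disjoint triples or at most $(1-\varepsilon)r$. After adding disjoint new triples and dividing $\varepsilon$ by $4$, we may assume that $r$ is a perfect square.

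The Margulis–Gabber–Galil expander [9, Section 8] gives four explicit permutations $\psi_1,\dots,\psi_4$ of $X$ and an absolute constant $\varepsilon'>0$ such that, for every $S\subseteq X$,
$$\big|\{(i,j):\text{exactly one of }i,\ \psi_j(i)\text{ is in }S\}\big|\ \ge\ \varepsilon'\min\{|S|,\,r-|S|\}.\tag{2}$$

We build a network of depth $11$. Its inner vertices are two copies $\alpha_{i,j},\alpha'_{i,j}$ of each $i\in X$ for each $j=1,\dots,4$, the triples, and the elements of $Y\cup Z$. The arcs are as follows.

- Arcs of size $2$ go from $\sigma$ to $\alpha_{i,1}$, from $\alpha'_{i,j}$ to $\alpha_{i,j+1}$ for $j<4$, and from $\alpha'_{i,4}$ to each triple containing $i$.
- Arcs of size $1$ go from $\alpha_{i,j}$ to both $\alpha'_{i,j}$ and $\alpha'_{\psi_j(i),j}$, from each triple to its elements in $Y$ and $Z$, and from each such element to $\tau$.

If there are $r$ disjoint triples, use every arc except those incident to the other triples. This is a $\{0,1\}$-valued flow of value $2r$.

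Suppose instead that there are at most $(1-\varepsilon)r$ disjoint triples. Let $y\in\{0,1\}^E$ have imbalance $I$, so that at most $I$ inner vertices are unbalanced. Let $S$ be the set of $i$ whose arc from $\sigma$ is used. Call $i$ *regular* if its eight copies are balanced. All but at most $I$ indices are regular.

By parity, the two unit arcs at a balanced copy are both used or both unused. Following the copies of a regular $i$ in order, we see that all their unit arcs are used if $i\in S$, and none is used otherwise. Hence, if $i$ and $\psi_j(i)$ are both regular, they are both in $S$ or both outside it. By (2),
$$\min\{|S|,\,r-|S|\}\le 8I/\varepsilon'.$$

Each regular $i\in S$ sends flow to exactly one triple. Discard those triples that are unbalanced or contain an unbalanced element of $Y\cup Z$. At most $BI$ are discarded, and the rest are disjoint. Therefore
$$|S|-(B+1)I\le(1-\varepsilon)r .$$
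If $|S|\le r/2$, the first inequality gives $|S|=O(I)$. Otherwise, the two together give $\varepsilon r\le(8/\varepsilon'+B+1)I$, and again $|S|=O(I)$. Since $\operatorname{val}(y)=2|S|$, the network is $K$-blocked for an absolute constant $K$.

The network has $O(r)$ vertices and arcs. Apply Lemma 1 with $\varphi=2r$, with $m$ a sufficiently large constant multiple of $r$, and with $q=m^7$. Parts (b) and (c) give the two cases. ∎

## 4 Approximating the gains from trade

### 4.1 Lower bound

**Theorem 3.** *Let $m$ be sufficiently large, and let $q$ and $r$ be integers with $m^7\le q\le m^{m/10}$ and $1\le r\le m/20$. There is a market with $m$ hospitals, smallest capacity $q$, exactly $r$ couples and $O(m^2q)$ interns, in which*
$$G_{\rm LP}\ge c\qquad\text{and}\qquad G(\eta)\le C\,\frac mr\,q\eta+e^{-m}\quad\text{for all }\eta\ge0 .$$
*Moreover, every lottery with gain at least $c/2$ makes $\Omega(r)$ interns worse off.*

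*Proof.* Take a network of depth $2$ with $r$ inner vertices. Each has an arc of size $2$ from $\sigma$ and an arc of size $1$ to $\tau$. Putting $y_e=1/2$ on the former and $y_e=1$ on the latter gives a flow of value $r$. For $y\in\{0,1\}^E$, each used arc of size $2$ contributes $2$ to the value, and its head contributes at least $1$ to the imbalance. So the network is $2$-blocked. Apply Lemma 1(a) and (c) with $K=2$ and $\varphi=r$. ∎

For $r=1$, the market has one couple, $G_{\rm LP}\ge c$ and $G(0)\le e^{-m}$. For $r=\lfloor m/20\rfloor$, the theorem matches (1), and in that market
$$G(\eta)=\Theta(q\eta)\qquad\text{for all }\ e^{-m}/q\le\eta\le1/q .$$

### 4.2 Upper bound

**Theorem 4.** *In every market, $n\,\big(G_{\rm LP}-G(0)\big)\le m^{Cm}$. As $m\to\infty$, the supremum of this quantity over markets with $m$ hospitals is $m^{\Theta(m)}$, and the same holds over markets with one couple.*

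A *type* $t$ consists of a size $w_t\in\{1,2\}$ and a ranking, so there are at most $2\cdot m!$ types. A *table* is a real array $\zeta$ indexed by types and hospitals, with rows $\zeta_t$. It is *balanced* if $\sum_h\zeta_{t,h}=0$ for every $t$ and $\sum_tw_t\zeta_{t,h}=0$ for every $h$. A vector *conforms* to $\zeta$ if each of its nonzero entries has the same sign as the corresponding entry of $\zeta$. Put
$$J=2\,(m+1)!,\qquad \Gamma=(m+1)(24m^4)^{m+1}.$$

**Lemma 5.** *Let $U_t\in\{0,\dots,m^2\}^m$ for each type $t$, and let $\zeta$ be balanced with $U_t\cdot\zeta_t\ge0$ for all $t$. Then $\zeta=\sum_j\mu_jg^j$, with at most $J$ terms and all $\mu_j>0$, where each $g^j$ is a nonzero balanced integer table that conforms to $\zeta$, has $\|g^j\|_1\le\Gamma$, and satisfies $U_t\cdot g^j_t\ge0$ for all $t$.*

*Proof.* We use a standard fact twice. Let $A$ be a $p\times s$ integer matrix whose columns have $L_1$ norm at most $b$, where $b\ge1$. Then every nonnegative vector in $\ker A$ is a positive combination of at most $s$ nonnegative integer vectors in $\ker A$, each of $L_1$ norm at most $(p+1)b^p$. Indeed, by Carathéodory's theorem $s$ extreme rays suffice. An extreme ray has at most $p+1$ nonzero entries, and by Cramer's rule these may be taken to be absolute values of minors of $A$.

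First fix $t$. Take the columns $\operatorname{sign}(\zeta_{t,h})\,(1,U_t(h))$ for $\zeta_{t,h}\ne0$, together with $(0,-1)$. The numbers $|\zeta_{t,h}|$ and $U_t\cdot\zeta_t$ form a nonnegative kernel vector. So $\zeta_t$ is a positive combination of at most $m+1$ integer vectors $e$ that conform to $\zeta_t$, sum to zero, and satisfy $U_t\cdot e\ge0$ and $\|e\|_1\le12m^4$.

Next take all the vectors $w_te$, over all types, as columns. There are at most $J$ of them. Since $\zeta$ is balanced, their coefficients form a nonnegative kernel vector. Apply the fact with $p=m$ and $b=24m^4$. Each resulting integer vector specifies a nonnegative integer combination of the vectors $e$. Placing each $e$ in the row of its type gives the required tables. ∎

*Proof of Theorem 4.* For a matrix $M$, let $\bar M_{t,h}$ be the sum, over applicants of type $t$, of their probabilities at $h$. Call a table *feasible* if it is nonnegative and integral and differs from $\bar R$ by a balanced table. The feasible tables are exactly the tables of deterministic assignments.

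We first write $\bar R$ as an average of nearby feasible tables. Among the distributions on feasible tables with mean $\bar R$, choose one that minimizes $\mathbb E\|x\|_2^2$. Let $P=2J\Gamma$, and suppose that two tables $x,x'$ in its support have $\|x'-x\|_1>P$. Apply Lemma 5 to $x'-x$ with $U_t=0$. Some term has $\mu_j>2$. Put $g=g^j$ and $g'=x'-x-g$. Both conform to $x'-x$, and $\langle g,g'\rangle>0$. The tables $x+g$ and $x+g'$ are feasible, their sum is $x+x'$, and
$$\|x+g\|_2^2+\|x+g'\|_2^2=\|x\|_2^2+\|x'\|_2^2-2\langle g,g'\rangle .$$
This contradicts minimality. Hence $\|x-\bar R\|_1\le P$ throughout the support.

Let $M$ attain $G_{\rm LP}$. Apply Lemma 5 to $\zeta=\bar M-\bar R$, with $U_t$ equal to $m^2$ times the happiness vector of type $t$, and put
$$\zeta'=\sum_j\big(\lfloor\mu_j\rfloor-P\big)_+\,g^j .$$
We claim that $x+\zeta'$ is feasible for every $x$ in the support. Only nonnegativity needs checking. If $\zeta'_{t,h}<0$, then some $g^j$ with $g^j_{t,h}\le-1$ had its coefficient reduced by at least $P$. By conformity, $\zeta'_{t,h}\ge\zeta_{t,h}+P$. So
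$$x_{t,h}+\zeta'_{t,h}\ \ge\ \bar R_{t,h}+\zeta_{t,h}\ =\ \bar M_{t,h}\ \ge\ 0 .$$

Now draw $x$, take an assignment with table $x+\zeta'$, and permute the applicants of each type uniformly. RSD treats applicants of one type equally and $U_t\cdot\zeta'_t\ge0$, so this lottery has harm $0$. Its total happiness falls short of that of $M$ by at most
$$2\|\zeta-\zeta'\|_1\le2J(P+1)\Gamma=m^{O(m)}.$$

For the matching lower bound, use Theorem 3 with $r=1$ and $q=\lfloor m^{m/10}\rfloor$. The total loss is at least $(c-e^{-m})\,mq$. ∎

## 5 From networks to markets

This section proves Lemma 1. All implied constants are absolute. The hypothesis $m\ge CKD$ lets us assume that $m$ and $m/(KD)$ are sufficiently large.

### 5.1 Description of the market

**Exchange rates.** Define
$$\rho(\ell)=\frac{u(1)-u(\ell+1)}{u(\ell)-u(\ell+1)}=\frac{\ell\,(2m-\ell)}{2m-2\ell+1}.$$
An intern is indifferent to gaining probability $x$ at rank $1$ and giving up $\rho(\ell)x$ at rank $\ell$, with the difference made up at rank $\ell+1$. Put
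$$L=\lfloor m/20\rfloor,\quad \rho=\rho(L),\quad \Delta=u(1)-u(L+1),\quad \theta=\frac{u(1)-u(2)}{\Delta},\quad\gamma=\frac1{8K}.$$
Then $m/21\le\rho\le m/10$, $\ 0.09\le\Delta\le0.1$, and $\theta=O(1/m)$. In particular, $D\theta\le\gamma/3$.

On the range $L/2\le\ell\le L$, the function $\rho(\ell)$ increases by a factor $1+O(1/m)$ at each step, and by at least $3/2$ overall. We may therefore fix $\ell$ in this range such that
$$\kappa:=\rho/\rho(\ell)\in[1+\gamma,\ 1+2\gamma].$$

The numbers of seats that will be passed along the chain are
$$f_0=\frac{(1-\theta)^D\varphi}{10},\qquad f_1=\rho f_0-\frac{\rho(\ell)\varphi}{10},\qquad f_{j+1}=\rho f_j\quad(j\ge1).$$
Since $\gamma/2\le(1-\theta)^D-1/\kappa\le2\gamma$, we have
$$\frac{\varphi}{160K}\le\frac{f_1}{\rho}\le\frac m{40}.\tag{3}$$
Thus $1\le f_1\le m^2$. Let $k$ be the least index with $f_k\ge mq$. Then $f_k\le m^2q$, and the bounds on $q$ give $3\le k\le m/8$.

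**Hospitals.** Each inner vertex $v$ has a *district* with two hospitals, $b_v$ and $z_v$. All other hospitals form the *central* district. They are $z$, $a$, the chain $h_0,\dots,h_k$, and *fillers* $o_1,\dots,o_F$, where $F=m-k-3-2|V|\ge3m/4$. We also write
$$b_\sigma=h_0,\qquad z_\sigma=z,\qquad b_\tau=a.$$
The hospitals $z$ and $z_v$ are *homes*. A hospital that is neither a home nor a filler is *popular*.

**Applicants.** Each applicant has a home, and belongs to the district of that home. There is a class of $10qF$ single *filler fans*, with home $z$, whose rankings begin $o_1,\dots,o_F,z$. Each popular hospital $h$ has a class of $N_h$ single *fans*. Each arc $e$ has one *mover*, who is single if $w_e=1$ and is a couple if $w_e=2$. The movers comprise at most $m$ interns.

| Applicant | First choice | Other listed choice | Home |
|---|---|---|---|
| Fan of $b_v$, $v\in V$ | $b_v$ | none | $z_v$, rank $L+1$ |
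| Fan of $a$ | $a$ | $h_1$, rank $\ell$ | $z$, rank $\ell+1$ |
| Fan of $h_j$, $0\le j<k$ | $h_j$ | $h_{j+1}$, rank $L$ | $z$, rank $L+1$ |
| Fan of $h_k$ | $h_k$ | none | $z$, rank $L+1$ |
| Mover of $e=(v,v')$ | $b_v$ | $b_{v'}$, rank $2$ | $z_v$, rank $L+1$ |

*Table 1: Rankings for the proof of Lemma 1.*

For the applicants in Table 1, all remaining ranks up to $\lfloor m/2\rfloor$ are occupied by fillers $o_j$ with $j\le m/2$. The rankings are then completed arbitrarily, in the same way within each class. The other listed choice of a fan is her *fallback*. We write $h'\to h$ if $h$ is the fallback of the fans of $h'$.

**Capacities.** Each popular hospital receives an intended closing time:
$$t_{b_v}=\frac12-\frac{d}{4D}\ \ (v\text{ in layer }d,\ 0\le d\le D),\qquad t_{h_j}=0.6+\frac{j}{10m}\ \ (1\le j<k),\qquad t_{h_k}=0.8 .$$
The class sizes are $N_{b_v}=10q$ for every vertex $v$, including $\sigma$ and $\tau$, and
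$$N_{h_j}=10q+\Big\lceil\frac{10f_{j+1}}{t_{h_{j+1}}-t_{h_j}}\Big\rceil\ \ (1\le j<k),\qquad N_{h_k}=\lceil100f_k\rceil .$$
Since $m\sum_{j<k}f_j=O(f_k)$ and $t_{h_k}-t_{h_{k-1}}\ge0.1$, we have
$$f_k\le n=O(f_k)=O(m^2q).\tag{4}$$

Each filler has capacity $q$. A popular hospital has capacity
$$q_h=\Big\lceil N_ht_h+\sum_{h'\to h}N_{h'}(t_h-t_{h'})\Big\rceil .$$
The capacity of each home is chosen so that its district has exactly as many seats as there are interns belonging to it. Before rounding, each class contributes at most $0.8$ times its size to the capacities of hospitals other than homes. It follows that all capacities are at least $q$. The construction takes time polynomial in $m$ and $q$.

### 5.2 The outcome of RSD

Generate the order by independent uniform arrival times in $[0,1]$, and put $\xi=m^{-3}$. Call a run *good* if, for every class of fans and every $t$, the fraction of the class that has arrived by time $t$ is within $\xi$ of $t$. For a class of size $N$, the Dvoretzky–Kiefer–Wolfowitz inequality [12] bounds the probability of failure by $2e^{-2N\xi^2}$. So the probability $\beta$ that a run is not good satisfies
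$$\beta\le2m\,e^{-20q/m^6}\le 2m\,e^{-20q^{1/7}}.\tag{5}$$

**Lemma 6.** *In a good run no couple is stuck, and the following hold.*

1. *Each filler fan gets a filler or her home. Each other fan gets her first choice, her fallback or her home. Each mover gets its first choice or its home.*
2. *The fans of a popular hospital $h$ hold at least $N_h/10$ seats at $h$, and at least $N_h/10$ at their home. If $h'\to h$, the fans of $h'$ hold at least $N_{h'}(t_h-t_{h'})/2$ seats at $h$.*

*Conditioned on a good run, each mover gets its first choice with probability at least $1/5$, and its home with probability at least $1/5$.*

*Proof.* First let the homes have unlimited capacity, so that nobody goes below her home. By time $0.1+\xi$ at least $qF$ filler fans have arrived, and all fillers are full.

Let $\hat t_h$ be the time at which a popular hospital $h$ becomes full. We show by induction along $\to$ that
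$$|\hat t_h-t_h|\le\epsilon_h+3\xi,\qquad\text{where }\ \epsilon_h=\max_{h'\to h}|\hat t_{h'}-t_{h'}|$$
and an empty maximum is $0$. All the errors are then at most $3(k+1)\xi\le m^{-2}$. This is much less than the gaps $t_h-t_{h'}\ge1/(10m)$ for $h'\to h$.

Let $A(t)$ count the fans of $h$ who arrive by time $t$, together with the fans of each $h'\to h$ who arrive in $(\hat t_{h'},t]$. By induction $\hat t_{h'}>0.2$, so the latter fans find the fillers full. All these fans therefore enter $h$ while it has room, and the only other interns who can enter are movers. Put $N^*=N_h+\sum_{h'\to h}N_{h'}$. In a good run, $A(t)$ is within $2\xi N^*$ of
$$N_ht+\sum_{h'\to h}N_{h'}(t-\hat t_{h'})_+ .$$
Consequently
$$A(t_h+\epsilon_h+3\xi)\ge q_h-1+\xi N^*,\qquad A(t_h-\epsilon_h-3\xi)\le q_h-\xi N^* .$$
As $\xi N^*>m+2$, the hospital is full at the later time and has at least two vacancies at the earlier one. This completes the induction.

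The mover of $(v,v')$ can fail to fit into $b_v$ only after time $t_{b_v}-3\xi$. By then the fillers are full. So is $b_{v'}$, because $t_{b_{v'}}=t_{b_v}-1/(4D)$. The mover then goes home. This proves item 1 for movers, and for fans it follows because the fillers close first.

Everybody thus stays in her own district, and all hospitals other than homes end up full. Each home therefore receives exactly its capacity. Hence the process is also the true run of RSD, and no couple is stuck.

Item 2 follows by counting arrivals in the relevant intervals, since $1/4\le t_h\le0.8$. The last assertion holds because $1/4\le t_{b_v}\le1/2$ and goodness is independent of the movers' arrival times. ∎

Let $R^\circ$ be the expected assignment conditioned on a good run. Members of a class have equal rows in $R^\circ$.

### 5.3 Trading probabilities

*Proof of Lemma 1(a).* Let $y$ be a flow of value $\varphi$, and let $\varphi_v$ be the amount passing through $v$. Put $\pi_d=(1-\theta)^{D-d}/10$, and put $x_e=\pi_dy_e$ for an arc $e$ entering layer $d$. We define a change $T$ to the matrix $R^\circ$. Seats gained or lost by a class are divided equally among its members.

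1. The mover of $e=(v,v')$ gains probability $x_e$ at $b_{v'}$. It gives up $(1-\theta)x_e$ at $b_v$ and $\theta x_e$ at $z_v$.
2. The fans of $a$ give up $\varphi/10$ seats at $a$ and gain $\rho(\ell)\varphi/10$ seats at $h_1$. They give up the difference at $z$.
3. For $0\le j<k$, the fans of $h_j$ gain $f_j$ seats at $h_j$ and give up $\rho f_j$ seats at $h_{j+1}$. They gain the difference at $z$.
4. The fans of $h_k$ gain $f_k$ seats at $h_k$, and also the seats vacated in step 1 at the hospitals $z_v$, $v\in V$. They give up the same total at $z$.

Every row of $T$ sums to zero. For an inner vertex $v$ in layer $d$, step 1 adds $\pi_d\varphi_v$ to column $b_v$ and removes $(1-\theta)\pi_{d+1}\varphi_v=\pi_d\varphi_v$. Step 1 also frees $f_0$ seats at $h_0$ and uses $\varphi/10$ seats at $a$, which steps 3 and 2 offset. The columns $h_1,\dots,h_k$ sum to zero by the definition of the $f_j$, and the columns $z_v$, $v\in V$, do so by step 4. The fillers are untouched, so the remaining column $z$ sums to zero as well.

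Lemma 6 shows that $R^\circ+T$ is nonnegative:

- A mover gives up probability at most $1/10$.
- The fans of $a$ and of $h_0$ give up at most $m^2$ seats at hospitals where they hold at least $q/2$.
- For $1\le j<k$, the fans of $h_j$ give up $f_{j+1}$ seats out of at least $5f_{j+1}$.
- The fans of $h_k$ give up at most $f_k+m$ seats out of at least $10f_k$.

Thus $R^\circ+T$ is a stochastic assignment matrix.

By the definitions of $\theta$, $\rho(\ell)$ and $\rho$, steps 1–3 change nobody's happiness. The fans of $h_k$ share a gain of at least $\Delta f_k-m$. The matrix $M=R+(1-\beta)T$ is a convex combination of $R^\circ+T$ and the outcomes of the runs that are not good. It has harm $0$, and by (4) its gain is at least a positive constant. ∎

*Proof of Lemma 1(b).* It suffices to show that $R^\circ+T$ is a lottery when $y$ is $\{0,1\}$-valued.

Draw one uniform $\omega\in[0,1]$. Send the mover of $e$ to its second choice if $\omega<x_e$. Otherwise send it to its first choice or its home, with the conditional probabilities that reproduce its row of $R^\circ+T$. Replace the movers' rows by the resulting $\{0,1\}$ rows.

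We restore the column sums in two steps. First, for every vertex $v$, including $\sigma$ and $\tau$, the fans of $b_v$ move the excess of column $b_v$ to their home. Second, for every inner $v$, the fans of $h_k$ move the excess of column $z_v$ to $z$. An excess may be negative. All column sums are now correct. The corrections are linear in the changes to the movers' rows, so they have mean zero.

The amounts moved total $O(m)$. Apart from the holdings of the fans of $h_k$ at the inner homes $z_v$, every affected holding was at least $q/2$, and so stays nonnegative. Consider an inner vertex $v$ in layer $d$. Its district has as many seats as interns belonging to it. So the fans of $h_k$ hold as many seats at $z_v$ as the number of interns who left the district as movers, minus the number who entered as movers. This is
$$\varphi_v\big(\mathbf 1[\omega<\pi_{d+1}]-\mathbf 1[\omega<\pi_d]\big)\ge0 .$$

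We have written $R^\circ+T$ as an average of stochastic assignment matrices in which every couple's rows are integral. In each of them, the singles' rows have integer column sums, so the Birkhoff–von Neumann theorem decomposes it into deterministic assignments. ∎

### 5.4 Bounding the gain of every lottery

*Proof of Lemma 1(c).* Give the hospitals the following nonnegative prices, where $v\in V$:
$$p(z)=0,\quad p(z_v)=\tfrac12,\quad p(b_v)=p(a)=1,\quad p(h_j)=\kappa\rho^{-j},\quad p(o_j)=16\big(u(j)-u(F+1)\big).$$
Since $F\ge3m/4$, we have $p(o_j)\ge3$ for $j\le m/2$. For an intern $i$ with first choice $h^i$ and home $z^i$, define a weight and a slack function by
$$\lambda_i=\frac{p(h^i)-p(z^i)}{u_i(h^i)-u_i(z^i)},\qquad s_i(h)=p(h)-p(z^i)-\lambda_i\big(u_i(h)-u_i(z^i)\big).$$

The slack is zero at the first choice and at the home. It is zero at a fallback, because $p(h_{j+1})=p(h_j)/\rho$ and $p(h_1)=p(a)/\rho(\ell)$. A filler fan has weight $16$ and has zero slack at every filler. By Lemma 6, all slacks therefore vanish in a good run.

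We bound the remaining slacks. For all $i$ and $h$, we have $s_i(h)\ge p(h)-p(h^i)$. This gives two bounds:

- A mover at its second choice has slack at least $-2\gamma$ if its arc leaves $\sigma$, and at least $0$ otherwise.
- An intern from Table 1 at a filler in the top half of her ranking has slack at least $3-\kappa\ge1/2$.

Every other hospital $h$ lies below her home, and there are two cases:

- If she belongs to the central district, then $s_i(h)\ge p(h)$. This is nonnegative, and is at least $1/2$ when $h$ is outside the central district.
- Otherwise $h$ is in the bottom half of her ranking. Then $\lambda_i=1/(2\Delta)\ge5$ and $u_i(z^i)-u_i(h)\ge0.9-0.3$, so $s_i(h)\ge1/2$.

Fix a deterministic assignment, and let $y_e=1$ if the mover of $e$ is at its second choice, and $y_e=0$ otherwise. Call an intern a *stray* if she is outside her district and is not a mover at its second choice. Each stray has slack at least $1/2$. Equally many interns enter and leave each district, and a stray leaves one district and enters one. Hence there are at least $\operatorname{imb}(y)/2$ strays. As the network is $K$-blocked, the total slack is at least
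$$\frac{\operatorname{imb}(y)}4-2\gamma\operatorname{val}(y)\ \ge\ 0 .$$

Every deterministic assignment fills all seats, so the sum of its total slack and its weighted happiness $\sum_i\lambda_iu_i$ is the same for all of them. Good runs therefore maximize weighted happiness among all deterministic assignments. Write $\Lambda=\sum_i\lambda_i$. For any lottery $M$, the differences $\delta_i=u_i(M)-u_i(R)$ satisfy
$$\sum_i\lambda_i\delta_i\le\beta\Lambda .\tag{6}$$

It remains to estimate the weights. All of them are $O(1)$, and there are $O(mq)$ interns other than the fans of $h_1,\dots,h_k$. For $j\ge1$, a fan of $h_j$ has weight $p(h_j)/\Delta$, and (3) gives $p(h_j)f_j=\kappa f_1/\rho\le m$. So her class has total weight $O(q+m^3)=O(q)$. It follows that $\Lambda=O(mq)$. In the other direction, (3) and (4) give, for every intern,
$$\lambda_i\ \ge\ p(h_k)\ =\ \frac{\kappa f_1}{\rho f_k}\ \ge\ \frac{\varphi}{160Kn}.$$
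Combining this with (6),
$$\frac1n\sum_i\delta_i\ \le\ \frac{160K}{\varphi}\sum_i\lambda_i(\delta_i)_+\ \le\ \frac{160K}{\varphi}\Big(\beta\Lambda+\sum_i\lambda_i(-\delta_i)_+\Big).$$
The last sum is at most $\eta\Lambda=O(mq\eta)$, and it is also $O(\nu)$. By (5) and $q\ge m^7$, the term containing $\beta$ is $O\big(m^3q\,e^{-20q^{1/7}}\big)$, which is at most $e^{-m}$ for large $m$. ∎

## 6 Conclusion

The harm of order $1/q$ allowed by the Israeli mechanism might appear to come from solving the linear program first and attending to couples afterwards. For large $m$ and $m^7\le q\le m^{m/10}$, we showed that in the worst case every mechanism that keeps couples together, respects capacities, and retains a constant share of the gains must incur it. Once the market is much larger than $m^{Cm}$, both requirements can be met exactly at negligible average cost. These are worst-case statements about constructed markets. They do not say that the Israeli data exhibit such losses.

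### 6.1 Open questions

1. Does the $\Omega(1/q)$ bound hold for $q<m^7$, and in particular for constant $q$? Our analysis of RSD relies on concentration.
2. What is the correct constant in the exponent of $m^{\Theta(m)}$?
3. With one couple, Theorem 3 forces harm $\Omega(1/(mq))$ for a constant gain, while (1) needs $O(1/q)$. Which is the true order?
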